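\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{claim}{Claim}

\title{An elementary proof of the oracle inequalities for density
estimation under $\beta$-mixing and $\tau$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short common proof of the two oracle inequalities of Lerasle
(2009) for the penalized least-squares estimator of the marginal density of
a $\beta$-mixing or $\tau$-mixing process. We keep the mixing rates, the
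penalties and the leading constant $1+o(1)$, and the density may be
unbounded. We use no coupling lemma and none of the inequalities of
Talagrand, Bernstein and Viennet. The argument rests on convexity, a
telescoping sum and one moment bound for a positive martingale.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be observations of a stationary real process whose
marginal law $P$ has an unknown density $s\in L^2(\R)$. Each space of a
nested family $(S_m)_{m\in\M_n}$ provides a projection estimator of $s$. We
select one of them with a penalty proportional to the dimension, and we want
to show that the result is nearly as good as the best compromise between
bias and penalty.

Birg\'e \& Massart \cite{BM97} obtained results of this kind for independent
data from Talagrand's inequality. Comte \& Merlev\`ede \cite{CM02} reached
$\beta$-mixing data by adding Berbee's coupling and Viennet's covariance
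inequality, as Baraud \emph{et al.} \cite{BCV01} had done in regression.
Lerasle \cite{Le09} then gave two oracle inequalities with leading constant
tending to $1$: one in probability under $\beta$-mixing, and one in
expectation under the $\tau$-mixing condition of Dedecker \& Prieur
\cite{DP05}. Each of his two proofs couples the odd and the even blocks of
the sample with independent ones, bounds a quadratic term by Talagrand's
inequality and bounds a linear term by Bernstein's inequality. In the
$\tau$-mixing case, each term also needs its own coupling estimate and its
own tail integration.

Coupling remains the method of Lerasle \cite{Le11}, where the penalties are
data-driven and the estimator uses half of the sample, and of Asin \&
Johannes \cite{AJ16}. Ammous \emph{et al.} \cite{ADD23} need only scalar
deviation inequalities, but they study a thresholded estimator and lose a
logarithmic factor. We know of no earlier proof of the theorems of
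\cite{Le09} that dispenses with coupling and Talagrand's inequality.

In this article we prove both theorems together, starting from the
definitions of the mixing coefficients. Three observations shorten the work.
\begin{enumerate}
\item The whole error in the oracle inequality is a single convex function
$G$ of the empirical process. By convexity, we may delete one block out of
every $R$ and average over the $R$ ways of doing so. A telescoping sum,
applied once to $G$, makes the remaining blocks independent.
\item After completing a square, the quadratic and linear terms form the
squared norm of a random walk that starts away from the origin. They need
not be treated separately.
\item This squared norm, plus a constant, is the final value of a positive
martingale with small \emph{relative} increments. The inequality
$e^y\le1+y+y^2$, $|y|\le1$, then gives all the concentration we need.
\end{enumerate}

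Several ingredients are borrowed. The risk decomposition (\ref{dec}), the
interpolation between two covariance bounds and the wavelet computation in
Lemma \ref{var} come from \cite{Le09}, which draws on \cite{DP05} for the
last. Comparison with independent blocks is classical under $\beta$-mixing
\cite{VR59,Yu94}. Writing a dependent sum as an average before applying
convexity goes back to Hoeffding \cite{Ho63}, and periodic deletion is the
shifting device of Hochbaum \& Maass \cite{HM85}. Martingale proofs of
concentration for norms are also classical, see Pinelis \cite{Pi94}. Janz
\cite{Ja26} obtains from a different supermartingale a bound that, like our
Proposition \ref{conc}, separates the trace of the covariance from its
operator norm. No result of these papers is assumed below.

Section 2 fixes the framework. Sections 3 and 4 state the two oracle
inequalities, and Section 5 records the rates they imply. The proofs are in
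Section 6. The variance bound and the concentration bound that they use are
proved in Section 7.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(\R)$, $Pt=\int ts$ and $x_+=\max(x,0)$. For a function $f$ on
$\R^l$, $\Lip(f)$ is its Lipschitz constant for the distance
$\sum_i|x_i-y_i|$. An infimum over the empty set is $+\infty$.

\subsection{Measures of dependence}
Let $(X_i)_{i\in\Z}$ be strictly stationary with marginal density
$s\in L^2(\R)$, and let $\F_0=\sigma(X_i,\,i\le0)$. For a random element $Y$,
let $\p_Y$ be its law and $\p_{Y|\F_0}$ its conditional law. Put $\beta_0=1$
and, for $k\ge1$,
\[
\beta_k=\E\sup_{U}\big|\p_{Y|\F_0}(U)-\p_Y(U)\big|,\qquad Y=(X_i)_{i\ge k},
\]
where $U$ runs over measurable sets. When $\E|X_0|<\infty$, put
\[
\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,
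\E\sup_{\Lip(f)\le1}\big|\p_{Y|\F_0}f-\p_Yf\big|,\qquad
Y=(X_{i_1},\dots,X_{i_l}).
\]
For $\gamma=\beta$ or $\tau$, the process is \emph{arithmetically
$\gamma$-mixing with rate $\theta$} if $\gamma_k\le(1+k)^{-(1+\theta)}$ for
all $k\ge1$. The penalty of Section 4 involves, for $k\ge0$,
\[
\tilde\beta_k=\sup_{l\ge k}\E b_l,\qquad
b_l=\sup_{x\in\R}\big|\p(X_l\le x\mid\F_0)-\p(X_l\le x)\big|.
\]
We have $1/2\le\tilde\beta_0\le1$; the convention $\tilde\beta_0=1$ would
change nothing below. For $k\ge1$, squeezing the indicator of a half-line
between two linear ramps of width $h$ gives
$\tilde\beta_k\le\tau_k/h+\|s\|\sqrt h$. Hence
$\tilde\beta_k\le2\|s\|^{2/3}\tau_k^{1/3}$, which is summable when
$\theta>2$.

\subsection{Collections of models}
Let $(\psi_\lambda)$ be an orthonormal system of $L^2(\R)$. A model
$m\in\M_n$ is a finite set of indices, $S_m$ is the span of
$(\psi_\lambda)_{\lambda\in m}$, and $D_m=|m|$. We assume:
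\begin{itemize}
\item[{$[M_1]$}] $2\le D_m\le n$;
\item[{$[M_2]$}] $\|t\|_\infty\le\Phi\sqrt{D_m}\,\|t\|$ for all $t\in S_m$;
\item[{$[M_3]$}] $m\subset m'$ whenever $D_m\le D_{m'}$.
\end{itemize}
In \cite{Le09}, $[M_2]$ is written for the sums $S_m+S_{m'}$, which is the
same condition by $[M_3]$. There are at most $n$ models, and there is a
largest one, $m_*$. Condition $[M_2]$ amounts to
\begin{equation}\label{sup}
\sum_{\lambda\in m}\psi_\lambda^2\le\Phi^2D_m
\end{equation}
almost everywhere. We choose versions of the $\psi_\lambda$ for which
(\ref{sup}) holds everywhere. Let $\Pi_m$ be the orthogonal projection onto
$S_m$, and $s_m=\Pi_ms$.

\subsection{The estimator}
The projection estimator on $S_m$ is
$\hat s_m=\sum_{\lambda\in m}\big(n^{-1}\sum_{i=1}^n\psi_\lambda(X_i)\big)\psi_\lambda$.
It minimizes $\|t\|^2-2n^{-1}\sum_it(X_i)$ over $S_m$, and the minimum is
$-\|\hat s_m\|^2$. The penalized least-squares estimator is
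\begin{equation}\label{plse}
\tilde s=\hat s_{\hat m},\qquad
\hat m\in\arg\min_{m\in\M_n}\big\{-\|\hat s_m\|^2+\pen(m)\big\}.
\end{equation}
We regard the centered empirical process as a vector $\nu$ of $S_{m_*}$:
\[
\xi(x)=\sum_{\lambda\in m_*}\big(\psi_\lambda(x)-P\psi_\lambda\big)\psi_\lambda,
\qquad \nu=\frac1n\sum_{i=1}^n\xi(X_i).
\]
For $t\in S_{m_*}$ and $m\in\M_n$, we then have
\begin{equation}\label{xi}
\langle t,\xi(x)\rangle=t(x)-Pt,\qquad
\|\Pi_m\xi(x)\|\le2\Phi\sqrt{D_m},\qquad \hat s_m=s_m+\Pi_m\nu .
\end{equation}

\subsection{Oracle inequalities}
We compare the loss of $\tilde s$ with the deterministic quantity
\[
\mathcal O_n=\inf\big\{\|s-s_m\|^2+\pen(m):\ m\in\M_n,\ D_m\ge(\log n)^{16}\big\}.
\]
The letters $C$ and $L$ denote positive constants that depend only on
$\theta$, on the penalty factor $K$, on $\Phi$ (or on the wavelets) and on an
upper bound for $\|s\|$. The value of $C$ may change at each occurrence.

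\section{Results for $\beta$-mixing processes}
\begin{theo}\label{betathm}
Suppose that $[M_1]$--$[M_3]$ hold and that the process is arithmetically
$\beta$-mixing with rate $\theta>2$. Let $\kappa_1=\sum_{l\ge0}\beta_l$ and
\[
\pen(m)=K\Phi^2\kappa_1\frac{D_m}n,\qquad K>4.
\]
There is a constant $L$ such that, for all $n\ge2$,
\[
\p\Big(\|s-\tilde s\|^2>\big(1+L(\log n)^{-1/3}\big)\mathcal O_n\Big)
\le L\,\frac{(\log n)^{2(\theta+2)}}{n^{\theta/2}}.
\]
\end{theo}

\noindent\textbf{Remark.} This contains Theorem 3.1 of \cite{Le09}, with
$c_0=1$, $\gamma_1=16$ and $\epsilon_n=L(\log n)^{-1/3}$ in the notation used
there. The exponent $\kappa(\theta+2)$, $\kappa>2$, of that statement is
replaced by $2(\theta+2)$.

\medskip
\noindent\textbf{Remark.} The range $K>4$ calls for some care. Separating odd
from even blocks would cost a factor $2$ in the penalty, and Viennet's
variance bound, with its constant $4$, would cost another. We avoid these
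losses through the averaging (\ref{avg}) and through Lemma \ref{var}.

\section{Results for $\tau$-mixing sequences}
\subsection{Wavelet basis}
Let $\phi,\psi$ be the scaling function and the mother wavelet of an
orthonormal multiresolution analysis. We assume that they are Lipschitz and
vanish outside $[A_1,A_2)$, where $A_1,A_2$ are integers and
$A=A_2-A_1\ge1$. Let $\psi_{0,k}(x)=\sqrt2\phi(2x-k)$ and, for $j\ge1$,
$\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$. As in \cite{Le09}, put
\[
K_\infty=\sqrt2\|\phi\|_\infty\vee\|\psi\|_\infty,\qquad
K_L=2\sqrt2\Lip(\phi)\vee\Lip(\psi),\qquad K_{BV}=AK_L.
\]
At any point, at most $A$ functions of a given level are nonzero. Together
with scaling, this gives
\begin{equation}\label{wav}
\sum_k|\psi_{j,k}|\le AK_\infty2^{j/2},\qquad
\Lip(\psi_{j,k})\le K_L2^{3j/2},\qquad
\int|\psi_{j,k}'|\le K_{BV}2^{j/2}.
\end{equation}
The collection $[W]$ consists of the models
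\[
m=\{(0,k):-A_2<k<2-A_1\}\cup\{(j,k):1\le j\le J_m,\ -A_2<k<2^j-A_1\}
\]
for the integers $1\le J_m\le\log_2\big(n/(2A+2)\big)$. Here
$2^{J_m+1}\le D_m\le A2^{J_m+1}$, and $[M_1]$--$[M_3]$ hold with
$\Phi^2=AK_\infty^2$. A unit vector $t\in S_m$ has coefficients of modulus
at most $1$, so
\begin{equation}\label{lip}
\Lip(t)\le\sum_{j=0}^{J_m}2AK_L2^{3j/2}\le CD_m^{3/2}.
\end{equation}

\subsection{The $\tau$-mixing case}
\begin{theo}\label{tauthm}
Suppose that the collection is $[W]$ and that the process is arithmetically
$\tau$-mixing with rate $\theta>5$. Let
\[
\pen(m)=KAK_\infty K_{BV}\Big(\sum_{l\ge0}\tilde\beta_l\Big)\frac{D_m}n,
\qquad K>4.
\]
There is a constant $L$ such that, whenever $\M_n$ is not empty,
\[
\E\|s-\tilde s\|^2\le\big(1+L(\log n)^{-1/3}\big)\mathcal O_n .
\]
\end{theo}

\noindent\textbf{Remark.} This contains Theorem 4.1 of \cite{Le09}, which is
stated for $K\ge8$.

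\section{Minimax results}
The adaptive rates of \cite{Le09} follow in the usual way. For $\alpha,M>0$,
let $\mathcal B_\alpha(M)$ be the set of densities supported in $[0,1]$ that
lie in the Besov ball $B_{\alpha,2,\infty}(M)$, that is,
$\sum_k\langle s,\psi_{j,k}\rangle^2\le M^24^{-j\alpha}$ for all $j\ge0$.

\begin{prop}\label{rates}
Take the collection $[W]$. There is a constant $L'$, independent of $n$ and
of $s\in\mathcal B_\alpha(M)$, such that
\[
\p\big(\|s-\tilde s\|^2>L'n^{-2\alpha/(2\alpha+1)}\big)
\le L'(\log n)^{2(\theta+2)}n^{-\theta/2}
\]
in the setting of Theorem \ref{betathm}, and
$\E\|s-\tilde s\|^2\le L'n^{-2\alpha/(2\alpha+1)}$ in that of Theorem
\ref{tauthm}.
\end{prop}

\section{Proofs}
By (\ref{xi}), we always have $\|s-\tilde s\|^2\le\|s\|^2+4\Phi^2n$, and
clearly $\mathcal O_n\ge1/(Cn)$. Any bounded range of $n$ is therefore
covered by enlarging $L$ and $L'$. We assume from now on that $n$ exceeds a
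large constant.

\subsection{Proof of the minimax results}
On $\mathcal B_\alpha(M)$, we have $\|s\|^2\le M^2\sum_{j\ge0}4^{-j\alpha}$ and
$\|s-s_m\|^2\le M^2\sum_{j>J_m}4^{-j\alpha}$. A model with $2^{J_m}$ of order
$n^{1/(2\alpha+1)}$ shows that $\mathcal O_n=O(n^{-2\alpha/(2\alpha+1)})$
uniformly in $s$. Proposition \ref{rates} now follows from the two
theorems. \qed

\subsection{Proof of Theorem \ref{betathm}}
The three claims below hold under the hypotheses of either theorem. Write
$\pen(m)=KBD_m/n$, where
\begin{equation}\label{B}
B=\Phi^2\kappa_1\quad\text{or}\quad
B=AK_\infty K_{BV}\sum_{l\ge0}\tilde\beta_l
\end{equation}
according to the case. In both cases $1/C\le B\le C$. We may assume that
$\mathcal O_n$ is finite, and we fix a model $m_o$ that attains it. We also
fix an integer $R\ge2$, depending only on $K$, such that $\rho=R/(R-1)$
satisfies $4\rho^2<K$. Set
\[
\varepsilon=(\log n)^{-1/3},\qquad \delta=(\log n)^{-2},\qquad
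q=\lceil\delta\sqrt n\,\rceil,\qquad \Delta_m=s_m-s_{m_o}.
\]
Define a convex function on $S_{m_*}$ by
\[
G(z)=\max_{m\in\M_n}\Big(2\|\Pi_mz\|^2+2\langle\Delta_m,z\rangle-\pen(m)
-\varepsilon\|\Delta_m\|^2-\varepsilon\pen(m_o)\Big)_+ .
\]
For $r=1,\dots,R$, delete every $R$-th block of $q$ observations, starting
with the $r$-th:
\[
I^r=\{1\le i\le n:\ \lceil i/q\rceil\not\equiv r \bmod R\},\qquad
z_r=\frac\rho n\sum_{i\in I^r}\xi(X_i).
\]
Each index belongs to exactly $R-1$ of the sets $I^r$, so
\begin{equation}\label{avg}
\nu=\frac1R\sum_{r=1}^Rz_r .
\end{equation}

\begin{claim}\label{c1}
$\displaystyle(1-\varepsilon)\|s-\tilde s\|^2\le(1+\varepsilon)\mathcal O_n
+\frac1R\sum_{r=1}^RG(z_r)$.
\end{claim}
\begin{proof}
By (\ref{xi}) and Pythagoras' theorem, for every $m$,
\begin{align*}
\|s\|^2-\|\hat s_m\|^2
&=\|s-s_m\|^2-\|\Pi_m\nu\|^2-2\langle s_m,\nu\rangle\\
&=\|s-\hat s_m\|^2-2\|\Pi_m\nu\|^2-2\langle s_m,\nu\rangle .
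\end{align*}
Compare $\hat m$ with $m_o$ in (\ref{plse}), using the first expression for
$m_o$ and the second for $\hat m$. This gives
\begin{equation}\label{dec}
\|s-\tilde s\|^2\le\mathcal O_n+2\|\Pi_{\hat m}\nu\|^2
+2\langle\Delta_{\hat m},\nu\rangle-\pen(\hat m).
\end{equation}
The right side is at most
$\mathcal O_n+G(\nu)+\varepsilon\|\Delta_{\hat m}\|^2+\varepsilon\pen(m_o)$.
Since the models are nested,
\[
\|\Delta_{\hat m}\|^2=\big|\|s-s_{\hat m}\|^2-\|s-s_{m_o}\|^2\big|
\le\|s-\tilde s\|^2+\|s-s_{m_o}\|^2 .
\]
Finally, $G(\nu)\le R^{-1}\sum_rG(z_r)$ by (\ref{avg}) and convexity.
\end{proof}

Fix $r$. The set $I=I^r$ is a union of successive intervals $I_1,\dots,I_p$
of length at most $Rq$, separated by gaps of length $q$. In particular
$p-1\le n/q$. Write $X_I=(X_i)_{i\in I}$. Let $X_I^*$ be independent of the
process, with independent blocks $X^*_{I_j}$ distributed as the $X_{I_j}$.
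Put $z_r^*=(\rho/n)\sum_{i\in I}\xi(X_i^*)$.

\begin{claim}\label{c2}
For a bounded measurable function $f$ on $\R^I$,
\[
\E f(X_I)-\E f(X_I^*)\le
\begin{cases}
(n/q)\,\beta_q&\text{if }0\le f\le1,\\
n\Lip(f)\,\tau_q&\text{if $f$ is Lipschitz and }\E|X_0|<\infty.
\end{cases}
\]
\end{claim}
\begin{proof}
Let $f_j(x_1,\dots,x_j)=\E f(x_1,\dots,x_j,X^*_{I_{j+1}},\dots,X^*_{I_p})$ and
$\mathcal G_j=\sigma(X_i,\,i\le\max I_{j-1})$. Replacing the blocks one at a
time, from the last to the first, we get
\[
\E f(X_I)-\E f(X_I^*)=\sum_{j=2}^p\E\int f_j(X_{I_1},\dots,X_{I_{j-1}},y)\,
\big(\p_{X_{I_j}|\mathcal G_j}-\p_{X_{I_j}}\big)(dy).
\]
As a function of $y$, the integrand inherits the bounds and the Lipschitz
constant of $f$. By stationarity and the definitions of the coefficients,
the $j$-th term is at most $\beta_q$ in the first case and
$|I_j|\Lip(f)\tau_q$ in the second.
\end{proof}

\begin{claim}\label{c3}
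$\p\big(G(z_r^*)>0\big)\le\pi_n:=n\exp\big(1-\tfrac14(\log n)^{4/3}\big)$.
\end{claim}
\begin{proof}
Fix $m$ and let $d=D_m\vee D_{m_o}$. Since $d\ge(\log n)^{16}$, we have
$d^{3/4}\le\delta^2d$. Let $Q$ be the orthogonal projection onto
$S_m+\R\Delta_m$. This space lies in the model of dimension $d$, and it is
spanned by $S_m$ and at most one unit vector orthogonal to $S_m$. The vectors
\[
Y_j=\frac\rho n\sum_{i\in I_j}Q\xi(X_i^*),\qquad j=1,\dots,p,
\]
are independent and centered, with sum $Qz_r^*$. Lemma \ref{var}, applied to
each block, and (\ref{xi}) give
\begin{gather*}
T:=\sum_j\E\|Y_j\|^2\le\frac{2\rho^2BD_m}n+C\delta^2\frac dn,\qquad
\sum_j\sup_{\|t\|\le1}\E\langle t,Y_j\rangle^2\le C\delta^2\frac dn,\\
\|Y_j\|\le\frac{2\rho Rq\Phi\sqrt d}n\le C\delta\sqrt{\frac dn}.
\end{gather*}
So Proposition \ref{conc} applies with $a^2=Cd/n$, $u=\Delta_m/2$ and
$x=\varepsilon^2$. Outside an event of probability at most
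$\exp(1-\varepsilon^2/(4\delta))=\pi_n/n$, we obtain
\begin{align*}
2\|\Pi_mz_r^*\|^2+2\langle\Delta_m,z_r^*\rangle
&\le2\|u+Qz_r^*\|^2-2\|u\|^2\\
&\le2T+2\varepsilon^2\big(\|u\|^2+2a^2\big)\\
&\le\frac{4\rho^2BD_m}n+C\varepsilon^2\,\frac{D_m+D_{m_o}}n
+\varepsilon\|\Delta_m\|^2 ,
\end{align*}
where we used $\delta\le\varepsilon\le1$. For large $n$, we have
$4\rho^2B+C\varepsilon^2\le KB$ and $C\varepsilon^2\le\varepsilon KB$. The last
line is then at most
$\pen(m)+\varepsilon\pen(m_o)+\varepsilon\|\Delta_m\|^2$. A union bound over
the at most $n$ models proves the claim.
\end{proof}

\noindent\textbf{Conclusion of the proof.}
Apply Claim \ref{c2} to the indicator of $\{G(z_r)>0\}$, viewed as a function
of $X_I$, and then Claim \ref{c3}. Since $\pi_n$ decreases faster than any
power of $n$,
\[
\p\big(\exists r:\ G(z_r)>0\big)\le R\big(\pi_n+nq^{-(2+\theta)}\big)
\le C\,\frac{(\log n)^{2(\theta+2)}}{n^{\theta/2}} .
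\]
Outside this event, Claim \ref{c1} gives
$\|s-\tilde s\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\mathcal O_n
\le(1+3\varepsilon)\mathcal O_n$. \qed

\subsection{Proof of Theorem \ref{tauthm}}
Only the conclusion changes. Consider the map
$z(x)=(\rho/n)\sum_{i\in I}\xi(x_i)$ on $\R^I$. By (\ref{xi}), its values lie
in a ball of radius $C\sqrt n$ about the origin. On that ball, $G$ is bounded
by $Cn$ and is $C\sqrt n$-Lipschitz, because $\|\Delta_m\|\le\|s\|$. By
(\ref{xi}) and (\ref{lip}), for real $y,y'$,
\[
\|\xi(y)-\xi(y')\|=\sup_{t\in S_{m_*},\,\|t\|=1}|t(y)-t(y')|\le Cn^{3/2}|y-y'|.
\]
Thus $z$ is $C\sqrt n$-Lipschitz, and $\Lip(G\circ z)\le Cn$. Claims \ref{c2}
and \ref{c3} yield
\[
\E G(z_r)\le Cn\pi_n+Cn^2\tau_q
\le C\,\frac{(\log n)^{2(1+\theta)}}{n^{(\theta-3)/2}}
\le\varepsilon\,\mathcal O_n .
\]
The last step holds for large $n$, since $\theta>5$ and
$\mathcal O_n\ge1/(Cn)$. Taking expectations in Claim \ref{c1}, we get
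$\E\|s-\tilde s\|^2\le\frac{1+2\varepsilon}{1-\varepsilon}\mathcal O_n
\le(1+4\varepsilon)\mathcal O_n$. \qed

\section{Appendix}
\subsection{Covariance inequality}
\begin{lemma}\label{var}
Assume the hypotheses of either theorem, and let $B$ be as in (\ref{B}). Let
$I\subset\Z$ be finite and $W=\sum_{i\in I}\xi(X_i)$. For every model $m$ and
every unit vector $t\in S_m$,
\[
\E\langle t,W\rangle^2\le C|I|D_m^{3/4},\qquad
\E\|\Pi_mW\|^2\le|I|\big(2BD_m+CD_m^{3/4}\big).
\]
\end{lemma}
\begin{proof}
Write $D=D_m$, $c_l=\Cov(t(X_0),t(X_l))$ and
$\Gamma_l=\sum_{\lambda\in m}\Cov(\psi_\lambda(X_0),\psi_\lambda(X_l))$. By
stationarity, the two expectations are at most $2|I|\sum_{l\ge0}|c_l|$ and
$2|I|\sum_{l\ge0}(\Gamma_l)_+$. For all $l\ge0$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{triv}
|c_l|\le Pt^2\le\|t\|_\infty\|t\|\,\|s\|\le C\sqrt D .
\end{equation}

\emph{The $\beta$-mixing case.} Let $P_l$ be the law of $(X_0,X_l)$. It is
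within $\beta_l$ of $P\otimes P$ in total variation. So
$|P_lf-(P\otimes P)f|\le w\beta_l$ whenever $f$ takes its values in an
interval of length $w$. In particular $|c_l|\le2\Phi^2D\beta_l$, and the
geometric mean with (\ref{triv}) gives $|c_l|\le CD^{3/4}\sqrt{\beta_l}$.

Next, let $h(x,y)=\sum_{\lambda\in m}\psi_\lambda(x)\psi_\lambda(y)$, so that
$\Gamma_l=P_lh-(P\otimes P)h$. By (\ref{sup}), $|h|\le\Phi^2D$, whence
$\Gamma_l\le2\Phi^2D\beta_l$. Moreover $(P\otimes P)h=\|s_m\|^2\ge0$, and $h$
has norm $\sqrt D$ in $L^2(\R^2)$. Therefore
\[
\Gamma_l\le P_l|h|\le\Phi^2D\beta_l+(P\otimes P)|h|
\le\Phi^2D\beta_l+\sqrt D\,\|s\|^2 .
\]
Combining the two bounds, we find
\[
\Gamma_l\le\Phi^2D\beta_l+\min\big(\Phi^2D\beta_l,\sqrt D\,\|s\|^2\big)
\le\Phi^2D\beta_l+CD^{3/4}\sqrt{\beta_l}.
\]
Both assertions follow, since $\sum_l\sqrt{\beta_l}\le C$.

\emph{The $\tau$-mixing case.} For $l\ge1$, conditioning on $\F_0$ and using
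(\ref{lip}) gives $|c_l|\le\|t\|_\infty\Lip(t)\tau_l\le CD^2\tau_l$. With
(\ref{triv}), this implies
\[
|c_l|\le C(\sqrt D)^{5/6}(D^2\tau_l)^{1/6}=CD^{3/4}\tau_l^{1/6},
\]
and $\sum_{l\ge1}\tau_l^{1/6}\le C$ because $\theta>5$. This proves the first
assertion. For $l\ge0$, integration by parts and (\ref{wav}) give
\[
\big|\E[\psi_{j,k}(X_l)\mid\F_0]-P\psi_{j,k}\big|
\le b_l\int|\psi_{j,k}'|\le K_{BV}2^{j/2}b_l .
\]
Consequently,
\[
\Gamma_l\le\sum_{j=0}^{J_m}K_{BV}2^{j/2}\,\E\Big[b_l\sum_k|\psi_{j,k}(X_0)|\Big]
\le AK_\infty K_{BV}\tilde\beta_l\sum_{j=0}^{J_m}2^j
\le AK_\infty K_{BV}\tilde\beta_lD .
\]
Summing over $l$ proves the second assertion.
\end{proof}

\subsection{Concentration inequality}
\begin{prop}\label{conc}
Let $Y_1,\dots,Y_p$ be independent centered vectors in a Euclidean space. Put
$T=\sum_j\E\|Y_j\|^2$ and $\sigma_j^2=\sup_{\|t\|\le1}\E\langle t,Y_j\rangle^2$.
Suppose that, for some $a>0$ and $0<\delta\le1$,
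\[
T\le a^2,\qquad \sum_j\sigma_j^2\le\delta^2a^2,\qquad
\|Y_j\|\le\delta a\quad\text{for all }j.
\]
Then, for every vector $u$ and every $0<x\le1$,
\[
\p\Big(\big\|u+\textstyle\sum_jY_j\big\|^2>\|u\|^2+T+x\big(\|u\|^2+2a^2\big)\Big)
\le e^{1-x/(4\delta)} .
\]
\end{prop}
\begin{proof}
By scaling, take $a=1$. For $0\le j\le p$, let
\[
U_j=u+Y_1+\dots+Y_j,\qquad M_j=1+\|U_j\|^2+\sum_{i>j}\E\|Y_i\|^2 .
\]
Then $M_j=M_{j-1}(1+\eta_j)$, where
\[
\eta_j=\frac{2\langle U_{j-1},Y_j\rangle}{M_{j-1}}
+\frac{\|Y_j\|^2-\E\|Y_j\|^2}{M_{j-1}} .
\]
We have $M_{j-1}\ge2\|U_{j-1}\|$ and $M_{j-1}\ge1$. Hence
$|\eta_j|\le\delta+\delta^2\le2\delta$. Given $Y_1,\dots,Y_{j-1}$, the
variable $\eta_j$ has mean zero and, by the same two inequalities, second
moment at most $v_j=2\sigma_j^2+2\delta^2\E\|Y_j\|^2$. Note that
$\sum_jv_j\le4\delta^2$.

Let $k=1/(2\delta)$. Since $|k\eta_j|\le1$, we have
$(1+\eta_j)^k\le e^{k\eta_j}\le1+k\eta_j+k^2\eta_j^2$. Successive
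conditioning gives
\[
\E M_p^k\le M_0^k\prod_j(1+k^2v_j)\le eM_0^k .
\]
By Markov's inequality,
$\p(M_p-M_0>xM_0)\le e(1+x)^{-k}\le e^{1-x/(4\delta)}$. This is the result,
because $M_p-M_0=\|U_p\|^2-\|u\|^2-T$ and $M_0\le\|u\|^2+2$.
\end{proof}

\end{document}
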